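# Learning from the largest stable set without finding it

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the dependencies among $n$ training examples are described by a graph. A learner can obtain i.i.d. guarantees by keeping only a largest stable set, of size $\alpha$, but such a set is NP-hard to approximate. We show that the computational cost of attaining these guarantees is quasi-polynomial. For a class of $N$ hypotheses, we compute sample weights in time $n^{O(\log(N/\delta))}$ whose empirical risk minimizer has excess loss $O(\phi+\sqrt{\log(N/\delta)/\alpha})$ with probability $1-\delta$, where $\phi$ is a mixing coefficient. This holds on every graph and extends, up to logarithms, to all VC classes. Polynomial time costs only a factor $(N/\delta)^\gamma$, for any fixed $\gamma>0$. The main tool is a version of Janson's inequality for sum-of-squares pseudo-distributions. Conversely, if learning with errors is nearly exponentially hard, no learner running in time $n^{(\log N)^{1/40}}$ can guarantee excess loss below $1/4$, even when $\alpha$ exceeds every power of $\log N$. Dependence alone therefore creates a computational–statistical gap for explicitly listed finite classes.

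## 1 INTRODUCTION

Imagine choosing among several forecasting models by scoring them on the members of a social network. Nearby members behave alike, so one large and tightly knit community can distort the average scores. A cautious analyst would keep only members who are far from each other. On a line or a grid this is easy. On an irregular network it is the maximum stable set problem, which is NP-hard to approximate within a factor $n^{1-\varepsilon}$ (Zuckerman, 2007).

Most guarantees for graph-dependent data concern the unweighted average. Janson (2004) proved a Hoeffding inequality with effective sample size $n/\chi_f$, where $\chi_f$ is the fractional chromatic number. Rademacher bounds (Usunier et al., 2005) and PAC-Bayesian bounds (Ralaivola et al., 2010) followed; see Zhang and Amini (2024) for a survey. Abélès, Clerico and Neu (2024) extended this theory to *graph-mixing* data, whose dependence decays with graph distance. In their conclusion they observe that the unweighted average fails when half of the vertices form a clique and the rest are isolated. They propose using a largest stable set instead, point out that this takes additional computation, and leave the matter open.

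The closest earlier result is due to Wang, Guo and Ramon (2017). They assume that the examples are functions of independent variables with a known pattern of overlaps. A linear program then gives weights that do at least as well as the largest independent subsample. A general dependency graph comes with no such representation.

We show that, on arbitrary graphs, matching the largest stable set is much easier than finding it, but is not possible in polynomial time under a standard type of lattice assumption. The table summarizes our results for $N\le n$ hypotheses, constant accuracy and confidence, and a vanishing mixing coefficient at distance two.

| Size of the largest stable set | Time needed to learn |
|---|---|
| $\alpha\ge C\log N$ | at most $n^{O(\log N)}$ (Corollary 1) |
| $\alpha\ge C_\gamma N^{\gamma}$, for any fixed $\gamma>0$ | polynomial (Corollary 1) |
| $\alpha\ge\exp((\log N)^{1/40})$ | more than $n^{(\log N)^{1/40}}$, under Assumption 2 (Theorem 3) |

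We also show that polynomial time in $n$ and $\log(1/\delta)$ is impossible unless $\mathrm{NP}=\mathrm{RP}$, already for two hypotheses (Theorem 4). In familiar computational–statistical gaps (see Blanc et al., 2025), the difficulty lies in searching the hypothesis class. Here the learner can read the loss of every hypothesis on every example, and the difficulty lies in deciding which examples to trust.

Our algorithm uses the hierarchy of Lasserre (2001), which extends the theta function of Lovász (1979). We never round its solution. We prove that the fractional solution itself concentrates like a stable set, up to a moment whose order is the degree of the relaxation. The proof combines a Stein-type moment recursion (compare Chatterjee, 2007) with Hölder inequalities for pseudo-expectations (Barak et al., 2014). Hopkins (2020) used semidefinite programming for high-confidence estimation in a different setting, with independent heavy-tailed data.

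Our lower bounds use the hard-core model, whose connection with dependency graphs goes back to Shearer (1985) and Scott and Sokal (2005). The hard graphs are consistency graphs in the style of Feige et al. (1996). They draw on the encodings of vector-sum problems by Lin (2021) and Karthik and Khot (2022), and on the pairwise checks of Ben-Or et al. (1988). We need more than a gap in the stability number: the absence of large stable sets must already be visible in a very small quotient of the graph.

## 2 THE GENERALIZATION PROBLEM

Let $G$ be a graph on a set $V$ of $n\ge2$ vertices. The data $(Z_v)_{v\in V}$ take values in a standard Borel space $\mathcal Z$ and have a common marginal $\mu$. We are given a class $\mathcal W$ and a loss $\ell$ with values in $[0,1]$. The population loss is $\mathcal L(w)=\mathbb E_\mu[\ell(w,Z)]$, and the *excess loss* of $w$ is $\mathcal L(w)-\inf_{\mathcal W}\mathcal L$. For a probability vector $\omega$ on $V$, put
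$$\widehat{\mathcal L}_\omega(w)=\sum_{v}\omega_v\,\ell(w,Z_v).$$
Both losses extend by averaging to distributions on $\mathcal W$.

### 2.1 Graph-mixing data

Write $U_{v,d}=\{u:\mathrm{dist}_G(u,v)\ge d\}$. The elements of $U_{v,2}$ are the *non-neighbours* of $v$.

**Assumption 1.** There are numbers $(\phi_d)_{d\ge1}$ such that, for every $w$, $v$ and $d$, the variables $X_v(w)=\mathcal L(w)-\ell(w,Z_v)$ satisfy
$$\big|\mathbb E[X_v(w)\mid X_u(w),\,u\in U_{v,d}]\big|\le\phi_d\quad\text{almost surely.}$$

This is the assumption of Abélès et al. (2024) with an absolute value added. Our upper bounds need the two-sided form. Our lower bounds hold for it, and hence also for the original.

We call the data *$G$-dependent* if each $Z_v$ is independent of the family $(Z_u)_{u\in U_{v,2}}$, as in Janson (2004). Such data satisfy Assumption 1 with $\phi_2=0$.

### 2.2 The stable-set benchmark

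A set is *$d$-stable* if its vertices are pairwise at distance at least $d$. Let $\alpha_d$ be the largest size of such a set, so that $\alpha_2$ is the stability number $\alpha(G)$. By Azuma's inequality, empirical risk minimization over $N$ hypotheses on a largest $d$-stable set has excess loss
$$O\Big(\phi_d+\sqrt{\log(N/\delta)/\alpha_d}\Big)\tag{1}$$
with probability $1-\delta$. Chromatic bounds have $n/\chi_f^{(d)}$ in place of $\alpha_d$, where $\chi_f^{(d)}$ is the fractional $d$-chromatic number. That quantity is never larger than $\alpha_d$, and it can be smaller by a factor of order $n$.

We ask how long it takes to attain (1). A learner receives $G$, $d$, $\delta$ and the table of losses. It may be randomized, and it need not use weights.

## 3 TECHNICAL TOOLS

The four propositions of this section are proved in Appendix A.

### 3.1 Pseudo-distributions over stable sets

Introduce formal variables $(x_v)_{v\in V}$, and write $|x|=\sum_vx_v$.

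**Definition 1.** A *level-$k$ pseudo-distribution* on $G$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2k$ with the following properties.

- Its value on a monomial is a number $y_I\ge0$ that depends only on the set $I$ of variables present.
- We have $y_\emptyset=1$, and $y_I=0$ unless $I$ is stable.
- We have $\tilde{\mathbb E}[f^2]\ge0$ whenever $\deg f\le k$.

It has *size* $m\ge1$ if $\tilde{\mathbb E}|x|\ge m/2$ and $\tilde{\mathbb E}|x|^{2k}\le m^{2k}$. Its *weights* are $\omega_v=y_{\{v\}}/\tilde{\mathbb E}|x|$.

Evaluation at the indicator of a stable set with $m$ vertices is an example. In general, a pseudo-distribution need not come from any distribution over stable sets.

**Proposition 1.** *Let $(X_v)_{v\in V}$ take values in an interval of length one containing $0$. Suppose that $|\mathbb E[X_v\mid X_u,\,u\in U_{v,2}]|\le\phi$ for all $v$. The weights of any level-$k$ pseudo-distribution of size $m$ satisfy*
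$$\Big\|\sum_v\omega_vX_v\Big\|_{L^{2k}}\le2\phi+6\sqrt{k/m}.$$

**Proposition 2.** *Given $G$, $k$ and $m\in[n]$, an algorithm running in time $n^{O(k)}$ either returns a level-$k$ pseudo-distribution of size $m$ or reports failure. It does not fail if $\alpha(G)\ge m$.*

Running it for every $m$ and keeping the largest success gives a size $m\ge\alpha(G)$. We call the resulting weights the *level-$k$ weights* of $G$.

### 3.2 Collapsible graphs

We next identify graphs on which the data can imitate a wrong marginal with non-negligible probability.

**Definition 2.** Assign a *type* to each vertex of a graph $F$, so that distinct vertices of the same type are adjacent. Two types are *compatible* if they are the types of some pair of distinct non-adjacent vertices. The graph is *$(h,r)$-collapsible* if this can be done with at most $h$ types, no $r+1$ of which are pairwise compatible.

Every graph $F$ is $(|V(F)|,\alpha(F))$-collapsible.

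Let $\mathrm B_p$ denote the law of independent Bernoulli$(p)$ bits on $V(F)$. A *$p$-law on $F$* is a law on $\{0,1\}^{V(F)}$ under which each bit is Bernoulli$(p)$ conditionally on the bits at its non-neighbours. The $p$-laws form a convex set that contains $\mathrm B_p$.

**Proposition 3.** *If $F$ is $(h,r)$-collapsible and $p,p'\in[1/4,3/4]$, there is a $p$-law $P$ on $F$ such that $P\ge(1+2h)^{-r}\,\mathrm B_{p'}$ pointwise.*

The factor $(1+2h)^{-r}$ does not involve the number of vertices. This will let us use graphs that are far larger than the hypothesis class.

### 3.3 Graphs from noisy linear equations

For an integer $D$, let $q$ be the least prime above $D^3$, and let $M=2D\lceil\log_2q\rceil$. An *LWE matrix* $A\in\mathbb Z_q^{D\times M}$ has a uniform submatrix $A'$ as its first $D-1$ rows, and $\theta'^\top A'+e^\top$ as its last row. Here $\theta'$ is uniform, and the entries of $e$ are independent $\mathcal N(0,D)$ variables rounded to integers.

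**Assumption 2.** No randomized algorithm running in time $2^{D^{0.99}}$ distinguishes an LWE matrix from a uniform matrix with advantage $1/10$ for all large $D$.

This is the learning with errors problem of Regev (2009), with polynomial modulus. The known algorithms for these parameters take time $2^{\Omega(D)}$. Assumptions of this kind are used in learning theory by Diakonikolas et al. (2022) and Vardi (2026), among others.

**Proposition 4.** *Let $\kappa=\lceil D^{1/12}\rceil$ and $N=2^{\kappa^{11}}$. For large $D$ there is a number $n_0\in[N,2^{D^{0.96}}]$ and a randomized procedure that turns a matrix $A$ into a graph $F(A)$ of order $n_0$, in time polynomial in $n_0$. Each of the following holds with probability $1-e^{-\Omega(D)}$.*

*(a) If $A$ is uniform, then $\alpha(F(A))\ge2^{\sqrt\kappa}$.*

*(b) If $A$ is an LWE matrix, then $F(A)$ is $(h,r)$-collapsible with $(1+2h)^r\le N/100$.*

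## 4 EFFICIENT LEARNING UNDER GRAPH-MIXING

Fix $d$. Let $G^{d-1}$ be the graph joining distinct vertices at distance less than $d$. Its stable sets are the $d$-stable sets of $G$, and the non-neighbours of $v$ in it form $U_{v,d}$. Write $\mathrm D_2(Q|P)=\log\mathbb E_P[(\mathrm dQ/\mathrm dP)^2]$.

**Theorem 1.** *Let $\omega$ be the level-$k$ weights of $G^{d-1}$, computed in time $n^{O(k)}$. Under Assumption 1, for every prior $P$, with probability at least $1-\delta$ all posteriors $Q$ satisfy*
$$\big|\mathcal L(Q)-\widehat{\mathcal L}_\omega(Q)\big|\le\exp\Big(\frac{\mathrm D_2(Q|P)+\log(1/\delta)}{2k}\Big)\Big(2\phi_d+6\sqrt{\frac k{\alpha_d}}\Big).$$

*Proof.* Put $\Delta=|\mathcal L-\widehat{\mathcal L}_\omega|$ and $\epsilon=2\phi_d+6\sqrt{k/\alpha_d}$. Proposition 1 gives $\mathbb E[\Delta(w)^{2k}]\le\epsilon^{2k}$ for each $w$. By Fubini's theorem and Markov's inequality, $\mathbb E_P[\Delta^{2k}]\le\epsilon^{2k}/\delta$ with probability at least $1-\delta$. We conclude with the change of measure used by Bégin et al. (2016):
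$$\mathbb E_Q[\Delta]\le\mathbb E_Q[\Delta^k]^{1/k}\le\big(e^{\mathrm D_2(Q|P)}\,\mathbb E_P[\Delta^{2k}]\big)^{1/2k}.\qquad\square$$

**Corollary 1.** *If $|\mathcal W|=N$, then with probability at least $1-\delta$ a minimizer of $\widehat{\mathcal L}_\omega$ has excess loss at most*
$$(N/\delta)^{1/2k}\big(4\phi_d+12\sqrt{k/\alpha_d}\big).$$
*For $k=\lceil\log(N/\delta)\rceil$, this is at most $7\phi_d+20\sqrt{k/\alpha_d}$.*

*Proof.* Apply Theorem 1 with the uniform prior and Dirac posteriors. $\square$

Thus (1) is attained on every graph in quasi-polynomial time. The weights depend on neither the data nor $\phi_d$. For constant $k$ the time is polynomial.

**An example.** Consider $G$-dependent data with $\alpha(G)\ge\sqrt n$, where $N$ and $1/\delta$ are polynomial in $n$. Corollary 1 gives excess loss $O(n^{-1/4+\gamma})$ in polynomial time, for every $\gamma>0$. On such graphs the chromatic bounds can be vacuous. Moreover, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm is guaranteed to find a stable set of size $n^\gamma$.

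**Infinite classes.** A *compression scheme of size $s$* is a measurable map $\Psi$ from $\mathcal Z^s\times\{0,1\}^s$ to predictors, possibly outside $\mathcal W$, with the following property. For every sample of size at most $n$ and every $w\in\mathcal W$, some $s$-tuple of sample points and some bit string give a predictor whose loss on the sample is at most that of $w$.

For the zero-one loss, a class of VC dimension $\nu$ has schemes of size $O(\nu\log n)$ (Freund, 1995) and of size $2^{O(\nu)}$ (Moran and Yehudayoff, 2016). These results concern realizable samples, and we apply them to the points that $w$ labels correctly. Dagan et al. (2019) used compression under a different form of dependence.

**Theorem 2.** *Suppose that $\mathcal W$ has a compression scheme of size $s$. Suppose also that, for every $v$, the conditional law of $Z_v$ given $(Z_u)_{u\in U_{v,d}}$ is almost surely within total variation $\phi_d$ of $\mu$. Put $\Lambda=\log(4(2n)^s/\delta)$. For each $k$ there is a learner using $n^{O(k+s)}$ operations and evaluations of $\Psi$ and $\ell$ whose output $\hat w$ satisfies the following. For each $w^*\in\mathcal W$, with probability at least $1-\delta$,*
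$$\mathcal L(\hat w)-\mathcal L(w^*)\le C\,e^{\Lambda/2k}\big(\phi_d+\sqrt{k/\alpha_d}\big),$$
*where $C$ is an absolute constant.*

*Proof.* Write $\alpha=\alpha_d$ and $\Gamma=e^{\Lambda/2k}$. Since $\Gamma^2k\ge\Lambda\ge s$, the bound is trivial unless $\alpha\ge2s$.

For each tuple $T\in V^s$, let $U_T=\bigcap_{v\in T}U_{v,d}$. If this set is nonempty, compute the level-$k$ weights $\omega^T$ of $G^{d-1}[U_T]$, with size $m_T$. The candidates are the predictors $w_{T,b}=\Psi(Z_T,b)$, for $b\in\{0,1\}^s$. The learner returns a candidate minimizing
$$\widehat{\mathcal L}_{\omega^T}(w_{T,b})+6\Gamma\sqrt{k/m_T}.$$

For $v\in U_T$, all entries of $T$ lie in $U_{v,d}$. Hence Proposition 1 applies on $U_T$ conditionally on $Z_T$. By Markov's inequality and a union bound, with probability at least $1-\delta/4$ all candidates satisfy
$$\big|\mathcal L(w_{T,b})-\widehat{\mathcal L}_{\omega^T}(w_{T,b})\big|\le\Gamma\big(2\phi_d+6\sqrt{k/m_T}\big).\tag{2}$$

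For the analysis only, fix a largest $d$-stable set $I$. Let $\widehat{\mathcal L}_I$ be the average loss on $I$, and put $\eta=\phi_d+\sqrt{\Lambda/(2\alpha)}$. For each $T\in I^s$ and each $b$, apply the Azuma–Hoeffding inequality on $I\setminus T$, conditionally on $Z_T$. Apply it also to $w^*$ on $I$. With probability at least $1-\delta/2$, for all such $T$ and $b$,
$$\mathcal L(w_{T,b})\le\widehat{\mathcal L}_I(w_{T,b})+\eta+s/\alpha,\qquad\widehat{\mathcal L}_I(w^*)\le\mathcal L(w^*)+\eta.$$

By the compression property, one of these candidates has population loss at most $\mathcal L(w^*)+2\eta+s/\alpha$. It also has $m_T\ge\alpha-s\ge\alpha/2$, because $I\setminus T\subseteq U_T$. Comparing $\hat w$ with it through (2) gives
$$\mathcal L(\hat w)\le\mathcal L(w^*)+2\eta+s/\alpha+4\Gamma\phi_d+12\Gamma\sqrt{2k/\alpha}.$$
The claim follows from $s\le\Lambda\le\Gamma^2k$ and $s\le\alpha$. $\square$

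With $k=\lceil\Lambda\rceil$, every VC class is learned at the rate $\phi_d+\sqrt{(\nu\log^2n+\log(1/\delta))/\alpha_d}$, using $n^{O(\nu\log^2n+\log(1/\delta))}$ operations. For a fixed class, constant $s$ and $k$ give polynomially many operations and the rate $(n/\delta)^\gamma(\phi_d+\alpha_d^{-1/2})$.

## 5 COMPUTATIONAL LOWER BOUNDS

We now show that a quasi-polynomial running time is necessary.

**Theorem 3.** *Suppose that Assumption 2 holds. Consider graphs with*
$$n\ge N,\qquad\alpha(G)\ge\exp\big((\log N)^{1/40}\big).$$
*No learner running in time $n^{(\log N)^{1/40}}$ achieves either of the following on all such graphs, for all large $N$.*

*(i) For $N$ hypotheses and all data satisfying Assumption 1 with $\phi_2=0$, it returns a hypothesis of excess loss below $1/4$ with probability at least $9/10$.*

*(ii) For two hypotheses and all $G$-dependent data, it returns a hypothesis of excess loss below $1/4$ with probability at least $1-1/N$.*

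In both cases the benchmark (1) tends to zero faster than any power of $1/\log N$. In particular, it cannot be attained in time polynomial in $n$, $N$ and $1/\delta$.

The *join* of several graphs is their disjoint union, together with all edges between different members. The non-neighbours of a vertex then lie in its own member. We begin with an experiment involving two graphs.

**Lemma 1.** *Let $G$ be the join of $F_0$ and $F_1$. Take $\mathcal W=\mathcal Z=\{0,1\}$ and $\ell(w,z)=\mathbf 1_{w\ne z}$. Suppose that a learner has excess loss below $1/4$ with probability at least $1-\delta$ on all $G$-dependent data. Give it independent bits, with bias $1/4$ on $F_0$ and bias $3/4$ on $F_1$. If $a\in\{0,1\}$ and $F_{1-a}$ is $(h,r)$-collapsible, the learner outputs $a$ with probability at least $1-\delta(1+2h)^r$.*

*Proof.* Let $p$ be the bias used on $F_a$. Put $\mathrm B_p$ on $F_a$ and, independently, put on $F_{1-a}$ the $p$-law of Proposition 3 with $p'=1-p$. These data are $G$-dependent, and hypothesis $1-a$ has excess loss $1/2$. Their law dominates $(1+2h)^{-r}$ times the law of the experiment. $\square$

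*Proof of Theorem 3.* Take $\kappa$ and $N$ as in Proposition 4. We turn the learner into a distinguisher for a given matrix $A$. The learner is stopped if it exceeds its time limit.

All graphs $G$ below have $N\le n\le Nn_0$. The total time is therefore
$$2^{O(D^{0.96}\kappa^{11/40})}=2^{O(D^{0.983})}.$$
Also $2^{\sqrt\kappa}\ge\exp((\log N)^{1/40})$ for large $D$. So the condition on $\alpha(G)$ holds whenever one member of the join satisfies (a).

*Part (ii).* Choose $a\in\{0,1\}$ uniformly. Set $F_a=F(A)$, and build $F_{1-a}$ from a fresh LWE matrix. Run the experiment of Lemma 1, and accept if the output is $a$.

If $A$ is an LWE matrix, the learner's input is independent of $a$, so we accept with probability at most $1/2$. If $A$ is uniform, Proposition 4 and Lemma 1 show that we accept with probability at least $0.99-o(1)$. This contradicts Assumption 2.

*Part (i): the simulation.* Take $\mathcal W=[N]$, $\mathcal Z=\{0,1\}^N$ and $\ell(w,z)=z_w$. The data form a table with a row for each vertex and a column for each hypothesis.

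Choose distinct $a,b\in[N]$ uniformly. Independently, choose distinct hypotheses $w_a,w_b$ uniformly. Let $G$ be the join of $F_1,\dots,F_N$, where $F_a=F(A)$ and the other graphs come from independent LWE matrices. Fill the table with independent bits having the following biases:

- column $w_a$ has bias $1/2$ on $F_b$ and $1/4$ elsewhere;
- column $w_b$ has bias $1/2$ on $F_a$ and $1/4$ elsewhere;
- all other entries have bias $1/2$.

Accept if the learner outputs $w_a$. If $A$ is an LWE matrix, the roles of $(a,w_a)$ and $(b,w_b)$ are symmetric, so we accept with probability at most $1/2$.

Now let $A$ be uniform. With probability $1-Ne^{-\Omega(D)}=1-o(1)$, the graph $F_a$ satisfies (a) and all the others satisfy (b). Condition on such graphs, on $a$ and on $w_a$. Let $\mu$ be the product law with bias $1/4$ in coordinate $w_a$ and bias $1/2$ in the others. Under $\mu$, every hypothesis except $w_a$ has excess loss $1/4$. We will construct admissible data with marginal $\mu$ whose law dominates $0.4$ times the simulated law.

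*Part (i): correcting one column on one graph.* First modify the simulation by tossing a fair coin. On tails, replace the bias $1/4$ in column $w_b$ by $3/4$. In this modified simulation, each row is uniform outside column $w_a$. That column is independent of the remaining columns, since it involves $b$ while they involve $w_b$ and the coin.

Fix a column, whose bias under $\mu$ is $p$, and a graph $F_i$. Let $S$ be the law of that column on $F_i$ in the modified simulation. We claim that there is a probability measure $C$ such that
$$0.9\,S+0.1\,C\ \text{ is a $p$-law on }F_i.\tag{3}$$

For $i=a$ we have $S=\mathrm B_p$, and we take $C=\mathrm B_p$. For $i\ne a$ we have
$$S=\Big(1-\frac1{N-1}\Big)\mathrm B_p+\frac1{N-1}S',$$
where $S'$ is a mixture of laws $\mathrm B_{p'}$ with $p'\in[1/4,3/4]$. By Proposition 3 and convexity, some $p$-law $P$ satisfies $P\ge(100/N)S'$. The $p$-law $0.9\,\mathrm B_p+0.1\,P$ then dominates $0.9\,S$, which proves (3).

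*Part (i): the admissible data.* Make two independent draws.

1. With probability $0.9$, draw column $w_a$ from the modified simulation. Otherwise draw its restrictions to the $F_i$ independently from their laws $C$.
2. With probability $0.9$, draw all remaining columns jointly from the modified simulation. Otherwise draw each of them on each $F_i$ independently from its law $C$.

By (3), Assumption 1 holds with $\phi_2=0$.

We check that every row has law $\mu$. For a column other than $w_a$, single bits are unbiased under $S$, and hence also under $C$ by (3). So each row is uniform outside column $w_a$ in both branches of the second draw. Its entry in column $w_a$ is independent of the rest and has bias $1/4$.

These data follow the original simulation on an event of probability $0.9\cdot0.9\cdot\frac12>0.4$. The learner errs on them with probability at most $1/10$, so it errs in the simulation with probability at most $1/4$. We therefore accept with probability at least $3/4-o(1)$, contradicting Assumption 2. $\square$

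At very high confidence, no cryptographic assumption is needed.

**Theorem 4.** *Fix $\gamma\in(0,1/2)$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner for two hypotheses has excess loss below $1/4$ with probability at least $1-e^{-n^\gamma}$ on all $G$-dependent data with $\alpha(G)\ge n^{1-\gamma}$ and $n$ large.*

The benchmark (1) is here $O(n^{\gamma-1/2})$.

*Proof.* Let $\varepsilon=\gamma/3$. Zuckerman (2007) gives a polynomial-time map from formulas to graphs $F$ such that $\alpha(F)\ge|V(F)|^{1-\varepsilon}$ for satisfiable formulas, and $\alpha(F)\le|V(F)|^\varepsilon$ otherwise.

Given two formulas, construct their graphs, and let $Q$ be a sufficiently large upper bound on both orders. Lexicographic powers raise the order and the stability number to the same power. We may therefore arrange that both orders lie in $[Q^{1/\varepsilon},Q^{1+1/\varepsilon}]$. Let $G$ be the join of the two graphs, with order $n$.

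Suppose that exactly one formula is satisfiable. Then $\alpha(G)\ge n^{1-\gamma}$, and the graph of the other formula is $(n,\lfloor n^\varepsilon\rfloor)$-collapsible. By Lemma 1, the learner identifies the satisfiable formula with probability at least $1-e^{-n^\gamma}(1+2n)^{n^\varepsilon}\ge0.99$.

We finish with the self-reduction of Selman (1979). Apply this test, amplified by majority vote, to the two restrictions of a formula at one variable. Keep the selected restriction and continue. A satisfiable formula yields a satisfying assignment with high probability, and the assignment can be checked. $\square$

## 6 CONCLUSION

The statistical value of a largest stable set can be obtained in quasi-polynomial time without locating the set. Under Assumption 2, it cannot be obtained in polynomial time.

**The tightness of the bounds.** The exponents of $n$ in our upper and lower bounds are $O(\log N)$ and $(\log N)^{1/40}$. We have not optimized the second, and we do not know the correct power of $\log N$.

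**Other notions of dependence.** Theorem 3(i) uses the fact that Assumption 1, like that of Abélès et al. (2024), constrains each hypothesis separately. For $G$-dependent data we prove hardness only at high confidence, and the case of constant confidence remains open. Our lower bounds also do not cover the stronger requirement that any two non-adjacent *sets* of examples be independent. Finally, we do not know whether Theorem 1 holds under a one-sided mixing condition.

# Supplementary material

## A Omitted proofs

### A.1 Proof of Proposition 1

The bound is trivial for $k>2m$, so assume $k\le2m$. Put $p=2k$. On polynomials in $x$ with bounded random coefficients, define $\mathbf E=\mathbb E\,\tilde{\mathbb E}$. For such a polynomial $f$ of degree at most one, write $[f]=(\mathbf E f^p)^{1/p}$.

**Hölder's inequality.** For $f,g$ of degree at most one and $0\le j\le p$,
$$\mathbf E[f^jg^{p-j}]\le[f]^j[g]^{p-j}.\tag{4}$$
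Indeed, the binary form $\frac jp a^p+\frac{p-j}p b^p-a^jb^{p-j}$ is nonnegative, so it is a sum of squares of forms of degree $k$. Substitute $a=f/c$ and $b=g/c'$, apply $\mathbf E$, and let $c\downarrow[f]$ and $c'\downarrow[g]$. The same argument for $\tilde{\mathbb E}$, with $g=1$ and $\pm f$, gives $(\tilde{\mathbb E}f)^p\le\tilde{\mathbb E}f^p$.

Let $b_v=\mathbb E[X_v\mid X_u,\,u\in U_{v,2}]$, and define
$$S=\sum_vx_vX_v,\qquad B=\sum_vx_vb_v,\qquad\sigma=[S].$$
The last inequality gives $\|\sum_vy_{\{v\}}X_v\|_{L^p}\le\sigma$. Since $\tilde{\mathbb E}$ is nonnegative on monomials, $\tilde{\mathbb E}B^p\le\phi^p\,\tilde{\mathbb E}|x|^p$. Hence $[B]\le\phi m$.

**A recursion for $\sigma$.** In an expression $\tilde{\mathbb E}[x_vf]$, we may set $x_v=1$ in $f$, and $x_u=0$ for every neighbour $u$ of $v$. This turns $S-X_v$ into $\sum_{u\in U_{v,2}}x_uX_u$. By the definition of $b_v$,
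$$\mathbf E\big[x_v(X_v-b_v)(S-X_v)^{p-1}\big]=0.$$
Since $S^p=\sum_vx_vX_vS^{p-1}$, it follows that
$$\sigma^p=\mathbf E[BS^{p-1}]+\sum_v\mathbf E\Big[x_v(X_v-b_v)\big(S^{p-1}-(S-X_v)^{p-1}\big)\Big].$$

Both $|X_v|$ and $|X_v-b_v|$ are at most one. Thus, for every real $z$,
$$(X_v-b_v)\big(z^{p-1}-(z-X_v)^{p-1}\big)\le p(|z|+1)^{p-2}\le p\big(e\,z^{p-2}+p^{p-2}\big).$$
The second step follows by separating the cases $|z|\ge p-1$ and $|z|<p-1$.

The difference between the outer expressions is a nonnegative polynomial in $z$ of degree at most $p-2$. It is therefore a sum of squares $g(z)^2$ with $\deg g\le k-1$. Each of these satisfies $\tilde{\mathbb E}[x_vg(S)^2]=\tilde{\mathbb E}[(x_vg(S))^2]\ge0$. Together with (4), this gives
$$\sigma^p\le\phi m\,\sigma^{p-1}+p\,\mathbf E\big[|x|(e\,S^{p-2}+p^{p-2})\big].$$

By (4), $\mathbf E|x|\le m$. Expanding $\mathbf E[((|x|-m)S^{k-1})^2]\ge0$ and using (4) again, we get
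$$2m\,\mathbf E[|x|S^{p-2}]\le\mathbf E[|x|^2S^{p-2}]+m^2\,\mathbf E[S^{p-2}]\le2m^2\sigma^{p-2}.$$
Therefore
$$\sigma^p\le\phi m\,\sigma^{p-1}+pm\big(e\,\sigma^{p-2}+p^{p-2}\big).$$

If $\sigma\ge p$, then $\sigma^2\le\phi m\sigma+8km$, and so $\sigma\le\phi m+\sqrt{8km}$. If $\sigma<p$, the same bound holds because $k\le2m$. Dividing by $\tilde{\mathbb E}|x|\ge m/2$ completes the proof. $\square$

### A.2 Proof of Proposition 2

The variables are the numbers $y_I$, for the at most $n^{2k}$ nonempty stable sets with $|I|\le2k$. Let $K$ be the convex set defined by three conditions:

- $y\ge0$;
- the linear inequality $\tilde{\mathbb E}|x|^{2k}\le m^{2k}$;
- positive semidefiniteness of the matrix $(y_{I\cup I'})$, indexed by stable sets of size at most $k$.

The $2\times2$ minors show that $K$ lies in the unit cube.

Consider the distribution that gives mass $\tau=n^{-4k}/2$ to each of these nonempty stable sets, and the remaining mass to $\emptyset$. Its moments satisfy $y_I\ge\tau$ and $\mathbb E|x|^{2k}\le1/2$. Let $f$ be a multilinear polynomial supported on stable sets of size at most $k$. By Möbius inversion, $\mathbb Ef^2$ is at least $\tau4^{-k}$ times the largest squared coefficient of $f$. So the least eigenvalue of the moment matrix is at least $n^{-O(k)}$. Hence $K$ contains a ball of radius $n^{-O(k)}$ around a known point.

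For a bounded convex body with an efficient separation oracle and a known interior ball, the ellipsoid method optimizes a linear function to any additive accuracy in polynomial time (Grötschel et al., 1988, Chapter 4). Moving its output slightly towards the centre of the ball makes it exactly feasible. In time $n^{O(k)}$ we thus obtain $y\in K$ whose value $\sum_vy_{\{v\}}$ is within $1/2$ of the maximum.

Return $y$ if this value is at least $m/2$. If $G$ has a stable set of size $m$, the maximum is at least $m$, so the algorithm succeeds. $\square$

### A.3 Proof of Proposition 3

By exchanging zeros and ones, we may assume that $p'\le p$. Let $H$ be the graph on the types in which distinct types are adjacent when they are not compatible. Then $\alpha(H)\le r$.

Set $\lambda=(p-p')/(1-p)\le2$. Draw a stable set $I$ of $H$ with probability proportional to $\lambda^{|I|}$. Given $I$, draw independent bits on $V(F)$. A vertex receives bias

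- $1$, if its type belongs to $I$;
- $p$, if its type has an $H$-neighbour in $I$;
- $p'$, otherwise.

Fix a vertex $v$ of type $t$, and condition on $I\setminus\{t\}$. The type of any non-neighbour of $v$ is different from $t$ and is not adjacent to $t$ in $H$. Its bias is therefore determined by the conditioning. So the bits at the non-neighbours are conditionally independent of the bit at $v$.

If $t$ has a neighbour in $I\setminus\{t\}$, the bit at $v$ has bias $p$. Otherwise $t\in I$ with conditional probability $\lambda/(1+\lambda)$, and the bit at $v$ has mean $(\lambda+p')/(1+\lambda)=p$. We have thus defined a $p$-law.

On the event $I=\emptyset$ the bits have law $\mathrm B_{p'}$. This event has probability at least
$$\Big(\sum_{j\le r}\binom hj2^j\Big)^{-1}\ge(1+2h)^{-r}.\qquad\square$$

### A.4 Proof of Proposition 4

Set
$$t=2\lceil\sqrt\kappa\rceil,\qquad J=2^{t/2},\qquad r_0=\lceil4\kappa^3(\log_2q)/t\rceil.$$
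For $x\in\mathbb Z_q$, let $|x|$ be its distance from zero modulo $q$. For a vector, let $\|x\|=\max_i|x_i|$.

**Test vectors.** For each $K\in\{\kappa,\kappa^3\}$ we need matrices $T_1,\dots,T_J\in\{0,1\}^{t\times K}$ such that, for every $x\in\mathbb Z_q^K$, fewer than $r_0$ indices $j$ satisfy $\|T_jx\|<\|x\|/2$.

Fix $x$ and a coordinate $i$ attaining its norm. Two binary vectors that differ only at $i$ have inner products with $x$ differing by $\pm x_i$. So a uniform binary vector $u$ satisfies $|\langle u,x\rangle|\ge\|x\|/2$ with probability at least $1/2$. By a union bound, uniform matrices fail with probability at most $q^KJ^{r_0}2^{-tr_0}\le1/2$.

The property can be checked in time $q^{O(\kappa^3)}$. We make $D$ independent attempts, which fail together with probability at most $2^{-D}$.

Let $\mathcal U_j$ be the list of rows of $T_j$ for $K=\kappa$, and let $\mathcal R_j$ be the list for $K=\kappa^3$. Repeated rows count as separate entries. We use two consequences.

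- **(S1)** Any $r_0$ of the lists $\mathcal R_j$ together span $\mathbb Z_q^{\kappa^3}$.
- **(S2)** If $|\langle u,x\rangle|\le\beta$ for every $u$ in some $r_0$ of the lists $\mathcal U_j$, then $\|x\|\le2\beta$.

**The graph.** Let $y=(0,\dots,0,\lfloor q/2\rfloor)\in\mathbb Z_q^D$. After padding with zeros, cut $A$ into blocks $A_{b,i}$, for $b\in[\kappa^3]$ and $i\in[\kappa]$. Each block has $D_0=\lceil D/\kappa^3\rceil$ rows and $L=\lceil M/\kappa\rceil$ columns. Cut $y$ into the corresponding blocks $y_b$.

A vertex of $F(A)$ consists of

- an index $j\in[J]$;
- a vector $\zeta(u)\in\{0,\dots,\kappa\}^L$ for each $u\in\mathcal U_j$;
- vectors $R_{ii'}(\rho)\in\mathbb Z_q^{D_0}$, for $i,i'\in[\kappa]$ and $\rho\in\mathcal R_j$, subject to
$$\sum_iR_{ii}(\rho)=\sum_b\rho_b\,y_b.\tag{5}$$

Two vertices are non-adjacent exactly when their indices differ and they pass the following check in both directions. Taking $R$ from one vertex and $\zeta$ from the other,
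$$\sum_{i'}u_{i'}R_{ii'}(\rho)=\sum_b\rho_b\,A_{b,i}\,\zeta(u)\pmod q\tag{6}$$
for all $i$, and for all $\rho$ and $u$ in the respective lists.

The order of the graph is
$$n_0=J\,(\kappa+1)^{tL}\,q^{t(\kappa^2-1)D_0}.$$
Its binary logarithm lies between $D/\sqrt\kappa$ and $O(D\log^2D/\sqrt\kappa)$. Since $D/\sqrt\kappa$ has order $D^{23/24}$, we get $N\le n_0\le2^{D^{0.96}}$ for large $D$. The construction takes time polynomial in $n_0$.

**Proof of (a).** Let $A$ be uniform. Distinct nonzero binary vectors are linearly independent over $\mathbb Z_q$. Hence the vectors $Az$, for nonzero $z\in\{0,1\}^M$, are uniform and pairwise independent. By Chebyshev's inequality, some such $z$ satisfies $Az=y$, except with probability at most $q^D/(2^M-1)=e^{-\Omega(D)}$.

Cut $z$ into blocks $z_1,\dots,z_\kappa$. For each index $j$, take the vertex given by
$$\zeta(u)=\sum_iu_iz_i,\qquad R_{ii'}(\rho)=\sum_b\rho_b\,A_{b,i}\,z_{i'}.$$
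Equations (5) and (6) hold. These $J\ge2^{\sqrt\kappa}$ vertices therefore form a stable set.

**Proof of (b).** Let $A$ be an LWE matrix. With probability $1-e^{-\Omega(D)}$, we have $\|e\|\le D$. Put $\theta=(-\theta',1)$, and pad and cut $\theta$ and $e$ into blocks $\theta_b$ and $e_i$. Then
$$\sum_b\theta_b^\top A_{b,i}=e_i^\top,\qquad\sum_b\langle\theta_b,y_b\rangle=\lfloor q/2\rfloor.$$

Define the type of a vertex to be its index $j$, together with all the numbers
$$f(b,i,i',\rho)=\langle\theta_b,R_{ii'}(\rho)\rangle,\qquad g(b,b',i,u)=\langle\theta_b,A_{b',i}\,\zeta(u)\rangle.$$
There are at most $h=Jq^{t(\kappa^5+\kappa^7)}$ types. Distinct vertices of the same type share their index, so they are adjacent.

By (5) and the bound on $e$, every type that occurs satisfies
$$\sum_if(b,i,i,\rho)=\sum_{b'}\rho_{b'}\langle\theta_b,y_{b'}\rangle,\tag{7}$$
$$\Big|\sum_bg(b,b,i,u)\Big|=|\langle e_i,\zeta(u)\rangle|\le\kappa LD.\tag{8}$$
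For two compatible types, take $f$ from one and $g$ from the other. Applying $\theta_b$ to (6), for a pair of vertices that witnesses compatibility, gives
$$\sum_{i'}u_{i'}f(b,i,i',\rho)=\sum_{b'}\rho_{b'}\,g(b,b',i,u).\tag{9}$$
Relations (7)–(9) involve only the types. It does not matter that different pairs of types may be witnessed by different vertices.

Suppose that $2r_0$ types are pairwise compatible. Their indices are distinct. Split them into two groups of $r_0$. Let $\rho$ range over the entries of the lists $\mathcal R_j$ of the first group, each carrying the function $f$ of its own type. By (S1), there are coefficients $\lambda_{b,\rho}\in\mathbb Z_q$ such that $\sum_\rho\lambda_{b,\rho}\,\rho_{b'}=\mathbf 1_{b=b'}$. Define a $\kappa\times\kappa$ matrix over $\mathbb Z_q$ by
$$E_{ii'}=\sum_{b,\rho}\lambda_{b,\rho}\,f(b,i,i',\rho).$$

By (7), its trace is $\sum_b\langle\theta_b,y_b\rangle=\lfloor q/2\rfloor$.

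On the other hand, let $u$ belong to a list $\mathcal U_j$ of the second group. By (9),
$$(Eu)_i=\sum_bg(b,b,i,u),$$
so $|(Eu)_i|\le\kappa LD$ by (8). Applying (S2) to each row of $E$ gives $|E_{ii'}|\le2\kappa LD$ for all $i,i'$. Hence
$$\lfloor q/2\rfloor=|\mathrm{tr}\,E|\le2\kappa^2LD=O(\kappa D^2\log D).$$
This contradicts $q>D^3$ for large $D$.

The graph is therefore $(h,2r_0)$-collapsible. Finally,
$$2r_0\log_2(1+2h)=O(\kappa^{10}\log^2D)=o(\kappa^{11}),$$
so $(1+2h)^{2r_0}\le N/100$ for large $D$. $\square$
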